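\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Communication Constants for Long Convolutions\\ with One Low-Precision Operand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data movement of a directly computed convolution layer on one processor with a cache of $M$ words, when the three arrays are stored in different precisions. For a layer with $G$ multiply-adds, Chen, Demmel, Dinh, Haberle and Holtz proved a lower bound $C_pG/M-M$ and left open whether its constant can be raised. Let $p_1\le p_2$ be the precisions of the two multiplied arrays, $p_O$ the precision of the output, and $|O|$ the number of outputs. If $p_O\ge 2p_1$ and $p_O(p_2-p_1)\ge 2p_1^2$, we prove that every execution performs at least
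\[(p_1+p_2)(p_1+p_O)\,G/M-2p_1|O|\]
words of loads and stores. The constant is optimal: a sliding window attains it as $M$ grows, provided the output width and the ratio of filter width to stride grow faster than $M$. The hypotheses hold whenever one multiplied array has at most half the precision of each other array. For precisions $(1,2,2)$ the constant rises from $25/4$ to $9$. For arbitrary precisions we obtain a constant that exceeds $C_p$ and is within $p_1^2$ of the best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

The time and energy taken by a convolutional neural network (CNN) depend heavily on communication, meaning the traffic between a small fast memory and a large slow one. A common way to reduce this traffic is to store one array, usually the filter, in fewer bits than the others. To know how much this can save, one needs lower bounds whose dependence on the precisions is exact.

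In this paper we treat one convolution layer, computed by the usual $G$ multiply-adds in any order, on a processor with a cache of $M$ words. Demmel and Dinh \cite{DD} determined its communication cost up to a constant factor. Their bound has a term of order $G/\sqrt M$, scaled by the filter size and strides, which governs small filters. It also has a term of order $G/M$, which governs filters that are large compared with the cache. Chen, Demmel, Dinh, Haberle and Holtz \cite{CDDHH} gave both terms explicit constants for mixed precision data, and named tightening these constants as an open direction. Other work on convolution \cite{CHW,ZXT,SOAP,IOOpt} addresses the small-filter term. De Stefani \cite{DeS} proved a bound of order $G/M$ for schoolbook integer multiplication, without a sharp constant. To our knowledge, the constant of \cite{CDDHH} is the best one published for the large-filter term.

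Our first contribution is the optimal constant in this term when the precision of one multiplied array is sufficiently low. The range includes 8-bit filters with 16-bit inputs and 16- or 32-bit outputs. Our second contribution is a larger constant for every other choice of precisions, for which we do not claim optimality. Our third is to show that the threshold $p_O(p_2-p_1)\ge2p_1^2$ is exact for the general class of computations to which our proof applies.

The bounds in \cite{DD,CDDHH} follow Hong and Kung \cite{HK} in cutting an execution into segments, and then apply a H\"older--Brascamp--Lieb inequality to each segment. That approach gives the sharp constant for matrix multiplication \cite{SLLG}. We work instead with the time intervals that individual entries spend in the cache. These form an interval graph with small cliques, and we borrow two standard ideas about such graphs. One is to count edges at their later endpoint. The other is to cover by cliques greedily, in order of right endpoints (see \cite{Gavril}). Hupp and Jacob \cite{HJ} used the related notion of pathwidth in communication bounds for stencils.

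Section~\ref{sec:prelim} gives the model, our results and the basic tools. Section~\ref{sec:single} proves the lower bounds and their attainability. Section~\ref{sec:threshold} treats the threshold.

\section{Preliminaries}\label{sec:prelim}

\subsection{CNN and Memory Model}\label{sec:model}

We use the notation of \cite{CDDHH}. The computation 7NL CNN consists of the updates
\[
\mathrm{Output}(i_1,i_3,i_4,i_5)\mathrel{+}=\mathrm{Input}(i_1,i_2,\sigma_wi_4+i_6,\sigma_hi_5+i_7)\cdot\mathrm{Filter}(i_2,i_3,i_6,i_7),
\]
where $i_1,\dots,i_7$ take $N,c_I,c_O,w_O,h_O,w_F,h_F$ consecutive values starting from $0$, and the strides $\sigma_w,\sigma_h$ are positive integers. There are $G=Nc_Ic_Ow_Oh_Ow_Fh_F$ updates and $|O|=Nc_Ow_Oh_O$ outputs. An entry of Input, Filter or Output occupies $p_I$, $p_F$ or $p_O$ words respectively. We set
\[
p_1=\min\{p_I,p_F\},\qquad p_2=\max\{p_I,p_F\},\qquad S_p=(p_1+p_2)(p_1+p_O).
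\]

An execution performs each update once, in any order, with its three entries in the cache. The cache holds $M$ words and is empty at the start and at the end. Entries of Input and Filter enter it by loads from main memory. Each Output entry has a single running value, which may be created in the cache at no cost on first use. Once updated, it must be stored before it leaves the cache, and it must be loaded to be updated again. The cost $X$ is the total number of words loaded and stored.

Our lower bounds use only one feature of 7NL CNN:
\begin{quote}
(P)\quad Two entries of different arrays occur together in at most one update.
\end{quote}
This holds because the subscripts of any two of the arrays determine all seven loop indices. We call a finite set of updates on three disjoint arrays, each involving one entry of every array, \emph{pairwise determined} if it satisfies (P). For such a set, $G$ is the number of updates and $|O|$ is the number of outputs updated. Dilated, grouped and higher-dimensional convolutions are further examples.

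\subsection{Our Results}\label{sec:results}

Theorem 2.1 of \cite{CDDHH} bounds $X$ below by the largest of three terms: the total size of the arrays, a small-filter term, and $C_pG/M-M$. Here $C_p=\frac14(p_I+p_F+p_O)^2$ if the precisions satisfy the triangle inequalities, and $C_p=p_j(p_k+p_\ell)$ if $p_j>p_k+p_\ell$. We improve the last of these terms. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
p_O\ge 2p_1\qquad\text{and}\qquad p_O(p_2-p_1)\ge 2p_1^2 .
\end{equation}
Then every execution of 7NL CNN, or of any pairwise determined computation, satisfies
\[
X\ \ge\ \frac{S_p\,G}{M}-2p_1|O| .
\]
\end{theorem}

Condition \eqref{eq:hyp} holds whenever $p_2\ge2p_1$ and $p_O\ge2p_1$. It also holds for any $p_I\ne p_F$ once $p_O$ is large enough. Since $|O|=G/(c_Iw_Fh_F)$, the subtracted term is of lower order in the large-filter regime. A slightly smaller constant needs neither a hypothesis nor a subtracted term.

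\begin{theorem}\label{thm:all}
For all precisions, every execution of a pairwise determined computation satisfies
\[
X\ \ge\ (p_Ip_F+p_Ip_O+p_Fp_O)\,\frac GM=(S_p-p_1^2)\,\frac GM .
\]
\end{theorem}

This constant always exceeds $C_p$. Under the triangle inequalities the difference is $\frac14\sum_jp_j(p_k+p_\ell-p_j)>0$, and otherwise it is $p_kp_\ell$. The proof of Theorem~\ref{thm:main} gives more when equal-precision operands are accumulated in a higher precision.

\begin{corollary}\label{cor:tie}
If $p_I=p_F=p_1$ and $p_O\ge2p_1$, every execution of a pairwise determined computation satisfies
\[
X\ \ge\ \frac{p_1}{2}\Big(3p_O+\sqrt{p_O^2+8p_1p_O}\Big)\frac GM-p_O|O| .
\]
\end{corollary}

In the other direction, a sliding window gives the following.

\begin{theorem}\label{thm:upper}
For all precisions, if $n_0=\lfloor (M-p_2)/(p_1+p_O)\rfloor\ge1$, then 7NL CNN has an execution with
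\[
X\ \le\ \Big(1+\frac{n_0}{w_O}\Big)\Big(1+\frac{n_0\sigma_w}{w_F}\Big)\frac{(p_1+p_2)\,G}{n_0}+p_O|O| .
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix precisions satisfying \eqref{eq:hyp}, and let $M$, $w_O/M$ and $w_F/(\sigma_wM)$ tend to infinity. The least cost of an execution of 7NL CNN is then $(S_p+o(1))\,G/M$. In particular, the constant in Theorem~\ref{thm:main} cannot be increased.
\end{corollary}

Table~\ref{tab:constants} compares the constants. Our last result shows that property (P) alone cannot give Theorem~\ref{thm:main} beyond the second condition in \eqref{eq:hyp}.

\begin{theorem}\label{thm:threshold}
If $p_O(p_2-p_1)<2p_1^2$, there are a constant $S'<S_p$ and pairwise determined computations, with $M\to\infty$ and $|O|=o(G/M)$, that have executions of cost $X\le S'G/M$.
\end{theorem}

The computations in Theorem~\ref{thm:threshold} are not claimed to be convolutions.

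\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$(p_1,p_2,p_O)$ & $C_p$ of \cite{CDDHH} & New lower bound & From & Upper bound $S_p$\\
\hline
$(1,2,2)$ & $6.25$ & $9$ & Theorem~\ref{thm:main} & $9$\\
$(1,2,4)$ & $12$ & $15$ & Theorem~\ref{thm:main} & $15$\\
$(1,4,4)$ & $20.25$ & $25$ & Theorem~\ref{thm:main} & $25$\\
$(1,1,4)$ & $8$ & $9.46$ & Corollary~\ref{cor:tie} & $10$\\
$(1,1,2)$ & $4$ & $5.23$ & Corollary~\ref{cor:tie} & $6$\\
$(1,1,1)$ & $2.25$ & $3$ & Theorem~\ref{thm:all} & $4$\\
\hline
\end{tabular}
\caption{Coefficients of $G/M$, with a word taken to be one entry of the lowest precision.}
\label{tab:constants}
\end{table}

\subsection{Stays in the Cache}\label{sec:stays}

A \emph{stay} is the interval from the arrival of an entry in the cache to its next departure. We order all arrivals, departures and updates in a single sequence. A stay counts as resident at its own arrival and departure. Its \emph{degree} $d(v)$ is the number of updates in which the entry takes part during the stay $v$. We ignore stays of degree $0$, which only add to the cost and to the occupancy of the cache. The degrees of the stays of any one array sum to $G$.

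Let $L_I,L_F,L_O$ be the numbers of stays of the three arrays. Each stay of Input or Filter costs a load. Each stay of Output costs a store and, unless it is the first stay of its entry, a load. Hence
\begin{equation}\label{eq:cost}
X\ge p_IL_I+p_FL_F+p_O(2L_O-|O|),\qquad L_O\ge|O| .
\end{equation}

Let $v$ be a stay and let $V$ be one of the two other arrays. By (P), the updates of $v$ use distinct entries of $V$, and so distinct $V$-stays that overlap $v$. Therefore
\begin{equation}\label{eq:degree}
d(v)\le \#\{V\text{-stays departing during }v\}+\#\{V\text{-stays resident when }v\text{ departs}\}.
\end{equation}

From now on $A$ denotes Output, and $B$ and $C$ denote the two multiplied arrays in some order. We write $a,b,c$ for their numbers of resident stays at a given moment. Fix $q\ge1$ and give $B$ and $C$ the weights $\omega_B=1$ and $\omega_C=q$. The next lemma says that stays of high degree in one array require many departures from the other.

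\begin{lemma}\label{lem:group}
Let $\{U,V\}=\{B,C\}$. Suppose that $b+qc\le\beta$ throughout a time interval $J$, where $\beta>0$, and let $x\ge\beta/\omega_V$. Let $H$ be a set of $U$-stays of degree at least $x$ that arrive and depart in $J$. Then $H$ can be partitioned into groups $H_1,H_2,\dots$, with leaders $v_i\in H_i$, such that
\begin{enumerate}
\item[(i)] $v_i$ departs before $v_{i+1}$ arrives;
\item[(ii)] every member of $H_i$ is resident when $v_i$ departs;
\item[(iii)] $\omega_U|H_i|\le(\beta/x)\,e_i$, where $e_i$ is the number of $V$-departures during $v_i$.
\end{enumerate}
In particular, $\omega_U|H|$ is at most $\beta/x$ times the number of $V$-departures in $J$.
\end{lemma}

\begin{proof}
Let $v_1$ be the member of $H$ that departs first, and let $H_1$ consist of the members resident at that moment. All other members arrive later. Repeating this on them gives (i) and (ii).

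Put $\theta=1-\omega_U|H_i|/\beta$, so that $\theta\ge 0$. When $v_i$ departs, at most $\theta\beta/\omega_V\le\theta x$ stays of $V$ are resident. By \eqref{eq:degree}, $e_i\ge(1-\theta)x$, which is (iii). The last statement follows because the leaders are disjoint in time.
\end{proof}

\section{Single Processor Communication Bounds}\label{sec:single}

\subsection{Derivation of New Bounds}\label{sec:derivation}

We begin with the bound that holds for all precisions.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $p(v)$ be the precision of the entry in stay $v$. Of two overlapping stays, one is resident when the other arrives, and the resident entries occupy at most $M$ words. Summing over unordered pairs, and using \eqref{eq:cost}, we get
\[
\sum_{u,v\text{ overlapping}}p(u)p(v)\ \le\ M\sum_vp(v)\ \le\ MX .
\]
Each update supplies three overlapping pairs, with total contribution $p_Ip_F+p_Ip_O+p_Fp_O$. By (P), different updates supply different pairs.
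\end{proof}

The remaining $p_1^2$ in Theorem~\ref{thm:main} takes more work. It comes from the following statement, which does not refer to costs.

\begin{proposition}\label{prop:main}
Let $p\ge2$, $p(q-1)\ge2$ and $n>0$. If an execution of a pairwise determined computation satisfies
\begin{equation}\label{eq:cap}
pa+b+qc\le(p+1)n
\end{equation}
at all times, then
\[
(1+q)\,G\ \le\ n\big(L_B+qL_C+(p+2)L_A\big).
\]
\end{proposition}

In a sliding window, $n$ outputs are resident and almost all stays of $B$ and $C$ have degree $n$. To reach a higher degree, an execution must either replace outputs or keep more than $n$ of them. Keeping more leaves less room for $B$ and $C$, and Lemma~\ref{lem:group} then forces some other stays to have degree below $n$. We will show that, level by level, these losses cancel the gains, apart from a bounded gain each time the number of resident outputs rises through the level.

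For the proof, set
\[
\lambda=\max\{2,\,2/(q-1)\},\qquad\text{so that}\qquad 2\le\lambda\le p,\quad q\ge1+2/\lambda .
\]
For a \emph{level} $t\in(0,1/\lambda)$, define two thresholds and their rates of decrease:
\begin{align*}
x_B&=1-(\lambda+1)t+\tfrac14(\lambda+1)(\lambda+2)t^2, & y_B&=-x_B'=(\lambda+1)\big(1-\tfrac12(\lambda+2)t\big),\\
x_C&=1-\lambda t+\tfrac14\lambda(\lambda+1)t^2, & y_C&=-x_C'=\lambda\big(1-\tfrac12(\lambda+1)t\big).
\end{align*}
Both quadratics have negative discriminant, so $x_B,x_C>0$. Also $y_B,y_C\ge0$, because $t<1/\lambda$ and $\lambda\ge2$. Finally, put
\[
\beta=(1-\lambda t)n,\qquad r=\frac{\beta}{(1+t)n},\qquad \rho_B=\frac{\beta}{x_Bn},\qquad \rho_C=\frac{\beta}{x_Cn}.
\]
These ratios will play the role of $\beta/x$ in Lemma~\ref{lem:group}.

\begin{lemma}\label{lem:algebra}
At every level, $r\le1$, $\rho_C\le1$, $\rho_B\le q$, $y_C\le\lambda$ and $y_C\le y_B+\lambda t$. Moreover,
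\begin{equation}\label{eq:balance}
r+\rho_Cy_C\le y_B\qquad\text{and}\qquad r+\rho_By_B\le q\,y_C .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $r$ and $\rho_C$, and $y_C\le\lambda$, are immediate. Direct computation gives
\[
y_B-y_C=1-(\lambda+1)t,\qquad 1-r=\frac{(\lambda+1)t}{1+t},\qquad 1-\rho_C=\frac{\lambda(\lambda+1)t^2}{4x_C}.
\]
The first identity implies $y_C\le y_B+\lambda t$. The three together give
\[
y_B-r-\rho_Cy_C=(\lambda+1)t^2\Big(\frac{\lambda y_C}{4x_C}-\frac1{1+t}\Big).
\]
Write $w=\lambda t<1$. Since $\lambda\ge2$, we have $\lambda y_C\ge4-3w$. Also $4x_C=4-4w+w^2+wt$. Thus
\[
(1+t)\lambda y_C-4x_C\ge(1-w)(w+4t)\ge0,
\]
which proves the first inequality in \eqref{eq:balance}.

Next we claim that
\begin{equation}\label{eq:rhoB}
\rho_B-1\le\frac{t}{1-\lambda t/2}.
\end{equation}
Let $\mu=\frac14(\lambda+1)(\lambda+2)$. Then $\mu\ge\lambda$ and $\rho_B-1=t(1-\mu t)/x_B$. If $\mu t\ge1$, the claim is clear. If $\mu t<1$, it follows from
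\[
x_B-(1-\lambda t/2)(1-\mu t)=t\Big(\mu-\frac\lambda2-1-\Big(\frac\lambda2-1\Big)\mu t\Big)\ge t(\mu-\lambda)\ge0 .
\]
From \eqref{eq:rhoB} we get $\rho_B\le1+2/\lambda\le q$. Since $(1+t)y_B\le(\lambda+1)(1-\lambda t/2)$, we also get $(\rho_B-1)y_B\le1-r$. Therefore
\[
r+\rho_By_B\le1+y_B=(1+2/\lambda)\,y_C\le q\,y_C .\qedhere
\]
\end{proof}

A \emph{$t$-period} is a maximal time interval during which $a\ge(1+t)n$. By \eqref{eq:cap} and $\lambda\le p$, we have $b+qc\le\beta$ throughout a $t$-period.

For a stay $v$ of $U\in\{B,C\}$, let $\bar d(v)$ be the minimum of $d(v)$ and the value of $a$ when $v$ departs. At level $t$ we call $v$
\begin{itemize}
\item \emph{light} if $\bar d(v)<x_Un$, and \emph{heavy} otherwise;
\item \emph{large} if $\bar d(v)\ge(1+t)n$.
\end{itemize}
A large stay is heavy, and it departs during a $t$-period. For a $t$-period $J$, let $N_U$ and $Z_U$ be the numbers of large and of light $U$-stays that depart in $J$. The \emph{gain} of $J$ is
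\[
\Gamma(J)=N_B+qN_C-y_BZ_B-q\,y_CZ_C .
\]
The key fact is that the gain is bounded, however long the period lasts.

\begin{lemma}\label{lem:period}
Every $t$-period satisfies $\Gamma(J)\le(1+\lambda)n$.
\end{lemma}

\begin{proof}
Let $b_0,c_0$ be the values of $b,c$ at the start of $J$, so that $b_0+qc_0\le\beta$. Let $D_B$ be the number of $B$-departures in $J$. We will use Lemma~\ref{lem:group} with $x=(1+t)n$ for large stays and with $x=x_Un$ for heavy $U$-stays. Its hypothesis on $x$ holds because $r\le 1$, $\rho_C\le1$ and $\rho_B\le q$.

A stay departing in $J$ either was resident at the start of $J$ or arrived in $J$. Applying the lemma to the large $C$-stays of the second kind gives
\begin{equation}\label{eq:largeC}
qN_C\le qc_0+rD_B .
\end{equation}
Let $H$ be the set of heavy $B$-stays that arrive and depart in $J$.

\emph{Case 1: $H$ is empty.} Then $N_B\le b_0$ and $D_B\le b_0+Z_B$. Since $r\le1$ and $r\le y_B$, inequality \eqref{eq:largeC} gives
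\[
\Gamma(J)\le b_0+qc_0+r(b_0+Z_B)-y_BZ_B\le2\beta\le(1+\lambda)n .
\]

\emph{Case 2: $H$ is nonempty.} Group $H$ by Lemma~\ref{lem:group}. Let $v$ be the last leader, $\tau$ the moment of its departure, and $e$ the number of $C$-departures during $v$. Let $h$ be the number of heavy $B$-stays that depart in $J$ at or after $\tau$. All $h$ of them are resident at $\tau$: one that arrived later would belong to $H$ but to no group. So $h\le\beta$, and \eqref{eq:degree} yields
\begin{equation}\label{eq:last}
e\ge x_Bn-(\beta-h)/q .
\end{equation}

Let $J'$ be the part of $J$ strictly before $\tau$. Let $D_B',D_C'$ count the departures of $B$ and $C$ in $J'$, and let $Z_B'$ count the light $B$-departures in $J'$. We have four inequalities:
\begin{align}
N_B&\le b_0+rD_C'+h,\label{eq:one}\\
qN_C-y_B(Z_B-Z_B')&\le qc_0+rD_B'+h,\label{eq:two}\\
Z_B'&\ge D_B'-b_0-\rho_B(D_C'-e),\label{eq:three}\\
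qZ_C&\ge qD_C'-qc_0-\rho_CD_B'.\label{eq:four}
\end{align}
For \eqref{eq:one}, apply Lemma~\ref{lem:group} in $J'$ to the large $B$-stays, and note that at most $h$ large $B$-stays depart in the rest of $J$. For \eqref{eq:two}, substitute $D_B=D_B'+h+(Z_B-Z_B')$ in \eqref{eq:largeC} and use $r\le\min\{1,y_B\}$. For \eqref{eq:three}, a heavy $B$-stay that departs in $J'$ is either one of the $b_0$ initial residents or a member of a group other than the last. The leaders of those groups see at most $D_C'-e$ departures of $C$ in total, so the groups have at most $\rho_B(D_C'-e)$ members. For \eqref{eq:four}, apply Lemma~\ref{lem:group} in $J'$ to the heavy $C$-stays; all other $C$-departures in $J'$ are light.

Add \eqref{eq:one} and \eqref{eq:two}, and subtract $y_B$ times \eqref{eq:three} and $y_C$ times \eqref{eq:four}. This gives
\begin{align*}
\Gamma(J)\le{}&(1+y_B)b_0+(1+y_C)qc_0+2h-y_B\rho_Be\\
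&+(r+\rho_Cy_C-y_B)D_B'+(r+\rho_By_B-q\,y_C)D_C' .
\end{align*}
The second line is nonpositive by \eqref{eq:balance}. Since $y_C\le y_B+\lambda t$, the first two terms sum to at most $(1+y_B+\lambda t)\beta$. Finally, \eqref{eq:balance} gives $y_B\rho_B/q\le y_C\le\lambda$, so by \eqref{eq:last} and $\lambda\ge2$,
\[
2h-y_B\rho_Be\ \le\ 2h-y_B\beta+\lambda(\beta-h)\ \le\ (\lambda-y_B)\beta .
\]
Hence $\Gamma(J)\le(1+\lambda t)\beta+\lambda\beta\le(1+\lambda)n$.
\end{proof}

It remains to add up the levels and to pay for the periods with stays of Output.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $v$ be a stay of $U\in\{B,C\}$. By \eqref{eq:degree} with $V=A$, the difference $d(v)-\bar d(v)$ is at most the number of $A$-departures during $v$. By \eqref{eq:cap}, $\bar d(v)<(1+1/\lambda)n$. We claim that
\begin{equation}\label{eq:layer}
\bar d(v)-n\le n\int_0^{1/\lambda}\Big(\mathbf 1[v\text{ is large at level }t]-y_U\,\mathbf 1[v\text{ is light at level }t]\Big)\,dt .
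\end{equation}
If $\bar d(v)\ge n$, then $v$ is never light and equality holds. If $\bar d(v)<n$, then $v$ is never large. In that case $x_U$ decreases from $1$ at rate $y_U$, so the integral of $y_U$ over the levels at which $v$ is light is at most $1-\bar d(v)/n$. This proves \eqref{eq:layer}.

Multiply \eqref{eq:layer} by $\omega_U$ and sum over all stays of $B$ and $C$. At each level, omitting the light stays that depart outside the $t$-periods only increases the right side. We obtain
\begin{equation}\label{eq:total}
(1+q)G-n(L_B+qL_C)\ \le\sum_{A\text{-departures}}(b+qc)\ +\ n\int_0^{1/\lambda}\sum_{t\text{-periods }J}\Gamma(J)\,dt .
\end{equation}

Every $t$-period begins with an arrival that raises $a$ from $k-1$ to $k$, where $k-1<(1+t)n\le k$. For a given arrival, the levels $t$ with this property have measure at most $1/n$, and there are none unless $k>n$. By Lemma~\ref{lem:period}, each arrival with $k>n$ thus contributes at most $(1+\lambda)n$ to the last term of \eqref{eq:total}.

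A departure that lowers $a$ from $k$ to $k-1$ contributes $b+qc$ to the first term. By \eqref{eq:cap}, this is at most $n$ if $k>n$, and at most $(p+1)n$ in any case. For each $k$, there are as many arrivals to $k$ as departures from $k$. The right side of \eqref{eq:total} is therefore at most
\[
\max\{\lambda+2,\;p+1\}\,nL_A\le(p+2)\,nL_A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be the multiplied array of precision $p_1$, and take
\[
p=p_O/p_1,\qquad q=p_2/p_1,\qquad n=M/(p_1+p_O).
\]
The cache capacity is then \eqref{eq:cap}, and \eqref{eq:hyp} is the hypothesis of Proposition~\ref{prop:main}. By \eqref{eq:cost} and $p\ge2$,
\[
\frac X{p_1}\ \ge\ L_B+qL_C+(p+2)L_A+(p-2)L_A-p|O|\ \ge\ \frac{(1+q)G}{n}-2|O| .
\]
Multiplying by $p_1$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tie}]
Let $p'=\frac14\big(\sqrt{p_O^2+8p_1p_O}-p_O\big)$, so that $0<p'<p_1$ and $p_O(p_1-p')=2p'^2$. Take $p=p_O/p'$, $q=p_1/p'$ and $n=M/(p'+p_O)$. Then $p\ge2q\ge2$ and $p(q-1)=2$. It follows that $p+2=pq$ and $q^2\le1+q$.

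Since $p'<p_1$, condition \eqref{eq:cap} holds whichever multiplied array we call $B$. Adding the two resulting instances of Proposition~\ref{prop:main} gives
\[
\frac{2p_1G}{n}\le p_1(L_I+L_F)+\frac{2q^2}{1+q}\,p_OL_O\le X+p_O|O| .
\]
The left side is $2p_1(p'+p_O)G/M$, as required.
\end{proof}

\subsection{Attainability}\label{sec:attain}

The matching algorithm is classical. It holds a block of outputs in place while the operands pass through, as in the systolic designs surveyed by Kung \cite{Kung}. The only choice to make is that the operand of lower precision forms the window.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $(i_1,i_3,i_5)$, split the range of $i_4$ into $\lceil w_O/n_0\rceil$ intervals of length at most $n_0$. Keep the outputs of one interval in the cache until they are complete, and then store them. These stores cost $p_O|O|$ in total.

For the current interval, process each pair $(i_2,i_7)$ and each residue $s$ of $i_6$ modulo $\sigma_w$ in turn. Write $i_6=\sigma_wj+s$, and let $k_s$ be the number of values of $j$. The update $(i_4,j)$ uses filter entry number $j$ and input entry number $i_4+j$ in this residue class. Load the entries of the array of precision $p_2$ one at a time, in increasing order. Each is multiplied by at most $n_0$ consecutive entries of the other array, and this window moves monotonically. So each entry is loaded once, and the cache holds at most $(p_1+p_O)n_0+p_2\le M$ words.

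The residue $s$ costs at most $p_Fk_s+p_I(k_s+n_0)$. As $\sum_sk_s=w_F$, one pair $(i_2,i_7)$ costs at most $(p_1+p_2)(w_F+\sigma_wn_0)$. The number of choices of an interval and a pair is
\[
Nc_Oh_Oc_Ih_F\Big\lceil\frac{w_O}{n_0}\Big\rceil\le\frac{G}{w_Fn_0}\Big(1+\frac{n_0}{w_O}\Big).
\]
Multiplying the two bounds completes the proof.
\end{proof}

In the limit of Corollary~\ref{cor:tight}, we have $n_0\sim M/(p_1+p_O)$ and $|O|\le G/w_F=o(G/M)$. Theorems~\ref{thm:main} and~\ref{thm:upper} then agree to leading order, which proves that corollary. For filters whose sides are both short compared with $M$, our lower bounds remain valid, but we do not claim that they are attained.

\section{The Precision Threshold}\label{sec:threshold}

We now show that the gains in Section~\ref{sec:derivation} can outweigh the losses as soon as $p(q-1)<2$. We use K\"onig's theorem \cite{Konig}: the edges of a bipartite graph of maximum degree at most $a$ can be colored with $a$ colors so that edges with a common endpoint get different colors.

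\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Measure memory and cost in units of $p_1$, and put $p=p_O/p_1$ and $q=p_2/p_1$. Fix $\varepsilon\in(0,1/2)$. For a large integer $a$, set
\[
s=\lfloor\varepsilon a\rfloor,\qquad m=a-s,\qquad k=\lfloor(m-s)/q\rfloor,\qquad \ell=\lfloor a-m/q\rfloor .
\]
The array $B$, of precision $p_1$, has blocks numbered $0,\dots,a$, each with entries $i=1,\dots,m$. For each round $z=1,\dots,a$, the array $C$ has two kinds of entries:
\begin{itemize}
\item $k$ \emph{long} entries, where the $j$th is joined to the entries $i>qj$ of block $z-1$ and to the entries $i\le s+q(j-1)$ of block $z$;
\item $\ell$ \emph{short} entries, each joined to all of block $z$.
\end{itemize}
A long entry has degree between $a-q-1$ and $a$, and a short entry has degree $m$. Entry $i$ of a block is joined to at most $i/q$ long entries of the next round. It is joined to at most $\max\{0,k-(i-s)/q\}$ long entries of its own round. The sum is at most $\max\{i/q,\,k+s/q\}\le m/q$, so its degree is at most $m/q+\ell\le a$.

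Color the edges by K\"onig's theorem. Regard each color as an output, and each edge as an update of its color by the product of its endpoints. This computation satisfies (P).

Keep all outputs in the cache throughout, and load block $0$. Round $z$ starts with block $z-1$ resident and has three steps.
\begin{enumerate}
\item For $j=1,\dots,k$, drop the entries $i\le qj$ of block $z-1$, load long entry $j$, and perform its updates with that block. Then drop the rest of the block.
\item For $j=1,\dots,k$, load the entries $i\le s+q(j-1)$ of block $z$ that are not yet resident, perform the remaining updates of long entry $j$, and drop it.
\item Load the rest of block $z$, and process the short entries one at a time.
\end{enumerate}
In these steps $b+qc$ is at most $m+1$, $s+qk\le m$ and $m+q$ respectively. So a cache of size $M=pa+m+q$ suffices.

A round costs $m+q(k+\ell)\le(q+1)a-2s$. It performs $ka+m\ell-O(a)=am-s^2/q-O(a)$ updates. Block $0$ and the final stores cost $O(a)$, while the rounds cost $\Theta(a^2)$ in total. Also $|O|\le a=o(G/M)$. Hence
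\[
\limsup_{a\to\infty}\frac{XM}{G}\ \le\ \frac{(q+1-2\varepsilon)(p+1-\varepsilon)}{1-\varepsilon-\varepsilon^2/q}.
\]
At $\varepsilon=0$ the right side equals $(p+1)(q+1)$, which is $S_p$ in our units. Its derivative there is $p(q-1)-2<0$. A sufficiently small $\varepsilon$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal constant in the large-filter term of the single processor bound of \cite{CDDHH}, for all precisions with $p_O\ge2p_1$ and $p_O(p_2-p_1)\ge2p_1^2$. It equals $(p_1+p_2)(p_1+p_O)$. For long filters and large caches in this range, no reordering of the updates improves on the sliding window to leading order. For the other precisions we have placed the best constant in an interval of length at most $p_1^2$, above $C_p$, but we have not determined it.

By Theorem~\ref{thm:threshold}, an extension of Theorem~\ref{thm:main} to convolutions with $p_O(p_2-p_1)<2p_1^2$ would have to use the additive structure of the subscripts, and not only property (P). It would also be useful to know the exact cost when the filter size is comparable to $M$, and for two-dimensional filters whose area exceeds $M$ while their sides are much shorter.

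\end{document}
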